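\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bu}{\mathbf u}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\Q}{\mathbf Q}
\newcommand{\W}{\mathbf W}
\newcommand{\Id}{\mathbf I}
\newcommand{\Pm}{\mathbf P}
\newcommand{\Sg}{\boldsymbol\Sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
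\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V_\theta}
\newcommand{\Rexp}{R_{\mathrm{exp}}}
\newcommand{\RNG}{R_{\mathrm{NG}}}
\newcommand{\RUN}{R_{\mathrm{UN}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{When Is Sensing Information Enough? Controlling an Unstable Linear System Without Covariance Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information about an unstable state is useful for control only if it reaches every unstable direction. Li et al.\ showed that a directed information rate above the expansion rate $\Rexp$ plus a non-Gaussianity rate drives the estimation error of a noiseless plant to zero. They assume that the posterior covariance is already bounded, well conditioned, and concentrated in log-volume. This paper bounds the covariance by the information itself. We measure the \emph{resolved} information, which an observation carries about a scalar output blurred at a fixed, arbitrarily small fraction of its prediction error. Our main theorem holds for every observation law, every causal controller, and independent process noise of finite variance. It bounds the error covariance by a constant times that of a Kalman filter which receives the same resolved information at each step and tracks a slightly more unstable plant. Hence, if the resolved information about one detectable output is at least $R>\Rexp$ at every step, the mean-square error is bounded, and it decays exponentially when there is no process noise. No covariance regularity is assumed and no non-Gaussianity rate is added. The state of a stabilizable plant behaves in the same way if the condition holds under certainty-equivalence feedback. For several outputs there is one inequality for each invariant subspace, with a converse for sensors that read these outputs separately. Examples show that neither averaging over time nor omitting the blur is permissible in general. Finally, for invertible plants and sensors of scalar outputs, we identify two cases in which ordinary directed information increments determine the whole covariance to exponential order. One is a noiseless plant with Lipschitz sensors in Gaussian noise at bounded signal-to-noise ratio. The other is a log-concave model, where the statement holds almost surely for the realized increments. In both cases this gives a necessary and sufficient condition for exponential convergence.
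\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ controller} can act only on what its sensors reveal. The dynamics of an unstable plant stretch the uncertainty about its state, and each measurement cuts some of it away. Counting bits shows whether the volume of this uncertainty shrinks. Stabilization needs more, because a set of small volume can still be long. This paper studies when the information supplied by a prescribed sensor also controls the length.

In control over communication channels, an encoder settles the matter by dividing the available bits among the unstable modes. The open-loop expansion rate $\Rexp$ is then the exact threshold over a noiseless digital link \cite{tatikonda,nair,kostina}. With several encoders, the threshold becomes a family of inequalities indexed by invariant subspaces \cite{matveev}. Related conditions are known for linear coding over Gaussian channels \cite{braslavsky,han,jin}. These achievability proofs rely on a designed encoder or on linear structure. Neither is available for a prescribed nonlinear observation law.

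Li, Liu, Xiong, Xu, Liu, Yuan, and Jin \cite{li}, extending \cite{liconf}, studied this sensing-limited problem through the directed information rate $\mathcal I$ from the unstable state to the observations. They proved that $\mathcal I\ge\Rexp$ is necessary. For a noiseless plant, they proved that $\mathcal I>\Rexp+\RNG$ is sufficient for mean-square convergence \cite[Thms.~3 and 4]{li}. Here $\RNG$ is the growth rate of the expected divergence between the posterior and the Gaussian law with the same mean and covariance. Their sufficiency theorems assume that the posterior covariance $\Pm_t$ of the unstable state satisfies, almost surely and for all $t$,
\begin{equation}\label{eq:regularity}
\frac{\lambda_{\max}(\Pm_t)}{\lambda_{\min}(\Pm_t)}\le\kappa,\qquad
\Tr\Pm_t\le M,\qquad
\Var[\log\det\Pm_t]\le V .
\end{equation}
The second bound already asserts that the estimation error is bounded in mean square. The first assumes the passage from volume to length. In \cite{li}, these conditions are verified for a scalar Gaussian model and its invertible readouts, and they remain a separate hypothesis even for log-concave posteriors.

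Two questions follow. First, can a condition on the information alone replace \eqref{eq:regularity}, also when there is process noise? Second, when does the information determine the estimation error, so that the necessary and the sufficient conditions coincide? We address both by keeping the individual increments of directed information and feeding them into a Riccati recursion. Our results are the following.

\begin{itemize}
\item For every observation law and every causal controller, the error covariance is at most a constant times the solution of a slightly inflated Riccati recursion driven by the resolved increments $J_{t,i}(\epsilon)$ (Theorem~\ref{thm:comparison}). The resolution $\epsilon>0$ is any fixed number. The constant does not depend on time, on the system matrices, or on the observation law.

\item For one detectable output, it follows that
\begin{equation*}
\liminf_{t\to\infty}J_{t,1}(\epsilon)>\Rexp
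\end{equation*}
gives a bounded mean-square error under process noise and exponential convergence without it. None of the conditions \eqref{eq:regularity} is needed. The state obeys the same bounds if the condition holds under a stabilizing certainty-equivalence gain (Theorems~\ref{thm:estimation} and~\ref{thm:control}). For several outputs we obtain an invariant-subspace condition and an explicit exponent. Theorem~\ref{thm:necessity} shows that both are sharp as $\epsilon\to0$, apart from the boundary case.

\item For a noiseless invertible plant, the recursion driven by the ordinary increments matches the error covariance from above and below, to within the rate $\RUN$ of unresolved information (Theorem~\ref{thm:twosided}). This rate vanishes for Lipschitz sensors of scalar outputs in Gaussian noise at bounded signal-to-noise ratio, including sensors that are not monotone.

\item For an invertible plant with log-concave prior and noise, and log-concave likelihoods of scalar outputs with finite information, the recursion driven by the realized increments matches the posterior covariance almost surely within a factor $e^{O(\sqrt{t\ln t})}$ in every direction (Theorem~\ref{thm:logconcave}).
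\end{itemize}

When $\RUN=0$, and in the log-concave class, the hypotheses of \cite[Thm.~3]{li} imply our convergence criteria. For general observation laws the two sets of hypotheses are not nested. We drop \eqref{eq:regularity} and $\RNG$, but we ask for resolved information at each step in place of a time average of ordinary information. Section~\ref{sec:examples} shows that neither change can simply be undone. As in \cite{li}, all information quantities refer to the feedback loop in use.

The proofs rest on a potential that integrates, over all scales, the information in a Gaussian blur of the state. One inequality reduces the change of this potential under a measurement to a scalar quantity. The idea of following an inflated uncertainty set at many scales is due to Liu, Paes Leme, and Schneider \cite{liu}, who used volumes of inflated convex sets in contextual search. To our knowledge, the comparison theorems for posteriors proved here are new.

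Section~\ref{sec:model} sets up the model, the information measures, and the Riccati recursion. Section~\ref{sec:necessary} contains the converse and two counterexamples. Section~\ref{sec:sufficient} proves the sufficiency results and the two exact characterizations, and Section~\ref{sec:conclusion} lists what remains open. Two auxiliary lemmas are proved in the appendices.

\textit{Notations:} Vectors and matrices are set in bold, and $\y^t=(\y_0,\dots,\y_t)$. The symbol $\preceq$ is the positive semidefinite order, and $\lambda_j(\cdot)$ denotes eigenvalues. We write $\log$ for $\log_2$, so entropy $h$, mutual information $I$, and divergence $D$ are in bits. Conditional entropies and mutual informations are averaged over the conditioning unless stated otherwise. The variables $g\sim\mathcal N(0,1)$ and $\g_{\N}\sim\mathcal N(\mathbf 0,\N)$ are independent of everything else. The letter $C$ denotes a finite positive constant that does not depend on $t$ and may change between lines. Standard information inequalities are used as in \cite{cover}.

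\section{System Model and Preliminaries}\label{sec:model}

\subsection{System Dynamics and Observations}
The plant is
\begin{equation}\label{eq:plant}
\x_{t+1}=\A\x_t+\B\bu_t+\w_t,\qquad t\ge0,
\end{equation}
where $\x_t\in\mathbb R^n$ and $\A$ has an eigenvalue of modulus at least one. The initial state has a finite second moment and finite differential entropy. The disturbances are i.i.d.\ and independent of $\x_0$, with mean zero and covariance $\W\succeq\mathbf 0$. The noiseless case is $\W=\mathbf 0$. The input $\bu_t$ is a measurable function of $\y^t$.

We split the observation into $p\ge1$ blocks, $\y_t=(\y_{t,1},\dots,\y_{t,p})$. Let $\F_{t,i}$ be the $\sigma$-field generated by $\y^{t-1},\y_{t,1},\dots,\y_{t,i}$, so that $\F_{t+1,0}=\F_{t,p}$. The block $\y_{t,i}$ is drawn, with fresh randomness, from an arbitrary law that may depend on $t$, $\x_t$, and $\F_{t,i-1}$. Every observation law $p(\y_t|\x_t)$ has this form, however it is split.

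To block $i$ we attach a vector $\bc_i\ne\mathbf 0$ and the scalar output $r_{t,i}:=\bc_i^T\x_t$. In general the $\bc_i$ are only test directions, chosen for the analysis. The following structure is assumed only where we say so.

\begin{assumption}[Scalar Sensing]\label{as:scalar}
The law of $\y_{t,i}$ depends on $\x_t$ only through $r_{t,i}$.
\end{assumption}

The state differs from a square-integrable vector by a function of $\y^{t-1}$. We may therefore define
\begin{equation*}
\Pm_{t,i}:=\Cov(\x_t|\F_{t,i}),\qquad
\Sg_{t,i}:=\E\Pm_{t,i},\qquad
\sigma_{t,i}^2:=\bc_i^T\Sg_{t,i-1}\bc_i .
\end{equation*}
Thus $\sigma_{t,i}^2$ is the mean-square prediction error of $r_{t,i}$. For matrices we omit the second index when $i=p$. With $\hat\x_t:=\E[\x_t|\y^t]$ and $\e_t:=\x_t-\hat\x_t$, we have $\Sg_t=\E[\e_t\e_t^T]$.

\subsection{Expansion Rates of Invariant Subspaces}
Let $\mathfrak S$ be the family of nonzero subspaces $S\subseteq\mathbb R^n$ with $\A S=S$. For $S\in\mathfrak S$, put
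\begin{equation*}
\Rexp(S):=\log|\det(\A|_S)|,\qquad
\mathcal O(S):=\{i:\bc_i^TS\ne\{0\}\}.
\end{equation*}
The usual expansion rate $\Rexp=\sum_j\max\{0,\log|\lambda_j(\A)|\}$ is the value on the unstable subspace. The \emph{margin} of rates $R_1,\dots,R_p\ge0$ is
\begin{equation}\label{eq:margin}
\gamma:=\min_{S\in\mathfrak S}\frac{1}{\dim S}\Big(\sum_{i\in\mathcal O(S)}R_i-\Rexp(S)\Big).
\end{equation}
This is a minimum of finitely many affine functions of the rates. For $p=1$, we have $\gamma>0$ exactly when $(\A,\bc_1^T)$ is detectable and $R_1>\Rexp$. Indeed, detectability says that $\Rexp(S)<0$ whenever $\mathcal O(S)$ is empty, and the unstable subspace maximizes $\Rexp(S)$.

\subsection{Directed Information and Its Resolved Part}
Let $I_{t,i}:=I(\x_t;\y_{t,i}|\F_{t,i-1})$. By the chain rule, the directed information \cite{massey} and its rate are
\begin{equation*}
I(\x^t\to\y^t)=\sum_{k=0}^t\sum_{i=1}^pI_{k,i},\qquad
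\mathcal I:=\liminf_{t\to\infty}\frac{I(\x^t\to\y^t)}{t+1}.
\end{equation*}

\begin{definition}[Resolved Information]
For $\epsilon\in(0,1]$, the resolved increment is
\begin{equation*}
J_{t,i}(\epsilon):=I(r_{t,i}+\epsilon\sigma_{t,i}g;\ \y_{t,i}\,|\,\F_{t,i-1}).
\end{equation*}
Its pathwise version $\hat J_{t,i}(\epsilon)$ is the mutual information between $r_{t,i}+\epsilon\hat\sigma_{t,i}g$ and $\y_{t,i}$ under the conditional law given the realized history, where $\hat\sigma_{t,i}^2:=\bc_i^T\Pm_{t,i-1}\bc_i$.
\end{definition}

The blur hides detail that is much finer than the current prediction error. By data processing and the Gaussian maximum entropy bound,
\begin{equation}\label{eq:Jbound}
0\le J_{t,i}(\epsilon)\le\min\big\{I_{t,i},\ \tfrac12\log(1+\epsilon^{-2})\big\}.
\end{equation}

\subsection{The Information-Matched Riccati Recursion}
For $\N\succeq\mathbf 0$ and $R\in[0,\infty)$, define
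\begin{equation*}
\K_i(\N,R):=\N-(1-2^{-2R})\frac{\N\bc_i\bc_i^T\N}{\bc_i^T\N\bc_i},
\end{equation*}
with $\K_i(\N,R):=\N$ if $\bc_i^T\N\bc_i=0$. This is the Kalman update for a Gaussian measurement of $\bc_i^T\x$ that carries $R$ bits. It has the form of the modified Riccati map in \cite{sinopoli}. For every vector $\ba$,
\begin{equation}\label{eq:variational}
\ba^T\K_i(\N,R)\ba=2^{-2R}\ba^T\N\ba+(1-2^{-2R})\min_{k\in\mathbb R}(\ba-k\bc_i)^T\N(\ba-k\bc_i).
\end{equation}
Hence $\K_i$ is monotone and positively homogeneous in $\N$, and
\begin{equation}\label{eq:rateshift}
\K_i(\N,R+a)\preceq\K_i(\N,R)\preceq2^{2a}\K_i(\N,R+a),\qquad a\ge0 .
\end{equation}
For $\N\succ\mathbf 0$, the formulas for a rank-one update give
\begin{equation}\label{eq:inverse}
\K_i(\N,R)^{-1}=\N^{-1}+\frac{2^{2R}-1}{\bc_i^T\N\bc_i}\bc_i\bc_i^T,\qquad
\det\K_i(\N,R)=2^{-2R}\det\N .
\end{equation}
The \emph{recursion driven by} an array $(R_{t,i})$ is
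\begin{equation}\label{eq:riccati}
\N_{0,0}=\Cov(\x_0),\qquad
\N_{t,i}=\K_i(\N_{t,i-1},R_{t,i}),\qquad
\N_{t+1,0}=\A\N_{t,p}\A^T+\W .
\end{equation}

\begin{lemma}\label{lem:contraction}
Let $R_1,\dots,R_p$ have margin $\gamma$, and let $\lambda>2^{-2\gamma}$. There is $\Q_0\succ\mathbf 0$ such that the matrices $\Q_i:=\K_i(\Q_{i-1},R_i)$ satisfy $\A\Q_p\A^T\preceq\lambda\Q_0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:contraction}.
\end{IEEEproof}

\section{Necessary Conditions}\label{sec:necessary}
This section shows what any replacement for \eqref{eq:regularity} has to account for. Information must reach each invariant subspace, and both its timing and its scale matter.

\subsection{Necessity Results}
The next theorem applies the entropy balance of \cite{li} to each invariant subspace, as is done for digital channels in \cite{matveev}. It serves as the benchmark for Section~\ref{sec:sufficient}.

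\begin{theorem}[Necessity on Each Invariant Subspace]\label{thm:necessity}
Let Assumption~\ref{as:scalar} hold. For every $S\in\mathfrak S$ there is $C$ such that, for all $t$,
\begin{equation}\label{eq:converse}
\sum_{k=0}^t\sum_{i\in\mathcal O(S)}I_{k,i}\ \ge\ t\Rexp(S)-\frac{\dim S}{2}\log\E\|\e_t\|^2-C .
\end{equation}
In particular, if $I_{t,i}\le R_i$ for all $t$ and $i$, then $\E\|\x_t\|^2\ge\E\|\e_t\|^2\ge C^{-1}2^{-2\gamma t}$.
\end{theorem}

\begin{IEEEproof}
Let $\boldsymbol\Pi$ be the orthogonal projection onto $S$, and let $d=\dim S$. Put $\boldsymbol\xi:=\boldsymbol\Pi\x_0$ and $\Omega:=(\x_0-\boldsymbol\xi,\w_0,\dots,\w_{t-1})$. Entropies of vectors in $S$ are taken with respect to Lebesgue measure on $S$. The number $h(\boldsymbol\xi|\Omega)=h(\boldsymbol\xi|\x_0-\boldsymbol\xi)$ is finite and does not depend on $t$.

By \eqref{eq:plant}, $\x_k-\A^k\boldsymbol\xi$ is a function of $(\Omega,\y^{k-1})$ for $k\le t$, and $\A^k\boldsymbol\xi\in S$. Thus $\boldsymbol\Pi\e_t-\A^t\boldsymbol\xi$ is a function of $(\Omega,\y^t)$, and
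\begin{equation*}
h(\boldsymbol\xi|\Omega,\y^t)+t\Rexp(S)=h(\boldsymbol\Pi\e_t|\Omega,\y^t)\le\frac d2\log\Big(\frac{2\pi e}{d}\E\|\e_t\|^2\Big).
\end{equation*}
So $I(\boldsymbol\xi;\y^t|\Omega)$ is at least the right side of \eqref{eq:converse}.

Expand this mutual information into the terms $I(\boldsymbol\xi;\y_{k,i}|\Omega,\F_{k,i-1})$. Each is at most $I(\boldsymbol\xi,\Omega;\y_{k,i}|\F_{k,i-1})=I_{k,i}$. If $i\notin\mathcal O(S)$, then $\Omega$ and $\y^{k-1}$ determine $r_{k,i}$, and the term vanishes by Assumption~\ref{as:scalar}. This proves \eqref{eq:converse}. For the last claim, take a minimizer in \eqref{eq:margin}.
\end{IEEEproof}

\subsection{Two Obstructions to Sufficiency}\label{sec:examples}
In both examples $p=1$, the output is observable, and $\bu_t=\w_t=\mathbf 0$.

\begin{example}[A Time Average Is Not Enough]\label{ex:average}
Let $\A=\operatorname{diag}(2,-2)$, $\bc_1=(1,1)^T$, and $\x_0\sim\mathcal N(\mathbf 0,\Id)$. Let $y_t=\ell_tr_{t,1}+v_t$ with independent standard Gaussian noise, where $\ell_t=2^t$ for even $t$ and $\ell_t=1$ for odd $t$. Even steps measure the sum of the two coordinates of $\x_0$, and odd steps measure their difference. These two variables stay independent, with posterior precisions
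\begin{equation*}
\tfrac12+\sum_{k\le t,\ k\text{ even}}16^k\qquad\text{and}\qquad\tfrac12+\sum_{k\le t,\ k\text{ odd}}4^k .
\end{equation*}
The increments tend to $4$ bits at even steps and to $2$ bits at odd steps. Hence $\mathcal I=3>2=\Rexp$, and $\RNG=0$. The covariance $\Pm_t$ is deterministic and bounded, so the last two conditions of \eqref{eq:regularity} hold. Yet the posterior variance of $r_{t,1}$ tends to $15/16$ along odd $t$.
\end{example}

\begin{example}[Unresolved Information Is Not Enough]\label{ex:digits}
Let $x_{t+1}=2x_t$ with $x_0$ uniform on $[0,1]$. Let $y_t$ report the binary digits of $2^{-t}x_t=x_0$ in positions $2t+2$ and $2t+3$. Then $I_{t,1}=2>1=\Rexp$ at every step. The first digit is never revealed, so the mean-square error grows like $4^t$.
\end{example}

\section{Sufficient Conditions}\label{sec:sufficient}
We first introduce the potential and prove the one-step inequality. We then compare an arbitrary sensor with the Riccati recursion and deduce the sufficiency theorems. The last two subsections treat cases where the comparison holds in both directions.

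\subsection{A Multiscale Information Potential}
For $0<|\theta|\le1/8$ and $\N\succeq\mathbf 0$, define
\begin{equation*}
\Psi_+(\x,\N):=I(\x;\x+\g_\N),\qquad
\Psi_-(\x,\N):=I(\g_\N;\x+\g_\N),\qquad
\V(\x,\N):=\int_0^\infty s^{\theta-1}\Psi_{\operatorname{sign}\theta}(\x,s\N)\,ds .
\end{equation*}
Positive $\theta$ will give upper bounds on the covariance. Negative $\theta$ gives lower bounds and is used only in Section~\ref{sec:logconcave}. The notation $\V(\x,\N|\y)$ means that the potential is evaluated on the conditional law given $\y$ and then averaged. Here $\N$ may depend on $\y$, and the same convention applies to $\Psi_\pm$. We also put
\begin{equation*}
\kappa_\theta:=\int_0^\infty s^{|\theta|-1}\tfrac12\log(1+1/s)\,ds\ \in\Big[\frac1{2\theta^2},\infty\Big).
\end{equation*}

\begin{lemma}\label{lem:basic}
The potential has the following properties.
\begin{itemize}
\item[(a)] It is invariant under shifts of $\x$, and $\V(\x,a\N)=a^{-\theta}\V(\x,\N)$ for $a>0$.
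\item[(b)] If $\x$ and $\w$ are independent, then $\V(\mathbf L\x+\w,\mathbf L\N\mathbf L^T+\Q)\le\V(\x,\N)+\V(\w,\Q)$ for every matrix $\mathbf L$ and every $\Q\succeq\mathbf 0$.
\item[(c)] For $\theta>0$ it is nonincreasing in $\N$, and $\V(\x,\N)\le n\kappa_\theta$ if $\x\in\mathbb R^n$ and $\Cov(\x)\preceq\N$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Part (a) is a change of variables. For (b), the vectors $\mathbf L\x+\w$ and $\mathbf L\g_{s\N}+\g_{s\Q}$ are functions of $(\x,\w)$ and $(\g_{s\N},\g_{s\Q})$, respectively. Their sum is a function of $(\x+\g_{s\N},\w+\g_{s\Q})$. Data processing and additivity over independent pairs give the inequality at each $s$. Part (c) follows from data processing and from $\Psi_+(\x,s\N)\le\frac n2\log(1+1/s)$.
\end{IEEEproof}

The next lemma says that a measurement changes the potential of the state by no more than it changes the potential of one output. For $\theta>0$ it assumes nothing about the shape of the posterior.

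\begin{lemma}[Reduction to One Output]\label{lem:reduction}
Let $(\x,\y)$ have any joint law with $\E\|\x\|^2<\infty$. Let $\N\succ\mathbf 0$, $r=\bc_i^T\x$, and $\nu=\bc_i^T\N\bc_i$. Let $R=R(\y)\ge0$ have finite mean. For $\theta>0$,
\begin{equation}\label{eq:reduction}
\V\big(\x,\K_i(\N,R)\,\big|\,\y\big)+\V(r,\nu)\ \le\ \V(\x,\N)+\V\big(r,2^{-2R}\nu\,\big|\,\y\big).
\end{equation}
The same holds for $\theta<0$ if $h(\x)$ and $h(r)$ are finite and $I(\x;\y)=I(r;\y)<\infty$.
\end{lemma}

\begin{IEEEproof}
Fix $s>0$, and define
\begin{equation*}
\tilde\x:=\x+\g_{s\N},\qquad
\tilde r:=\bc_i^T\tilde\x,\qquad
r':=\Big(\frac{2^{2R}-1}{s\nu}\Big)^{1/2}r+g .
\end{equation*}
Given $\y$, the pair $(\tilde\x,r')$ is a linear Gaussian measurement of $\x$. By \eqref{eq:inverse}, its precision matrix is $(s\K_i(\N,R))^{-1}$. Likewise, $(\tilde r,r')$ measures $r$ with precision $2^{2R}/(s\nu)$. Linear Gaussian measurements with equal precision carry equal information. The chain rule and the Markov chains $\y-\x-\tilde\x$ and $\y-r-\tilde r$ now give
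\begin{align*}
\Psi_+(\x,s\K_i(\N,R)|\y)&=I(\x;\tilde\x,r'|\y)=I(\x;\tilde\x)-I(\y;\tilde\x)+h(r'|\tilde\x,\y)-h(g),\\
\Psi_+(r,s2^{-2R}\nu|\y)&=I(r;\tilde r,r'|\y)=I(r;\tilde r)-I(\y;\tilde r)+h(r'|\tilde r,\y)-h(g).
\end{align*}
All terms are finite, since $I(\y;\tilde\x)\le I(\x;\tilde\x)<\infty$ and $0\le h(r'|\tilde r,\y)-h(g)\le\E R$. Because $\tilde r$ is a function of $\tilde\x$, we have $I(\y;\tilde\x)\ge I(\y;\tilde r)$ and $h(g)\le h(r'|\tilde\x,\y)\le h(r'|\tilde r,\y)$. Therefore
\begin{equation}\label{eq:onescale}
\Psi_+(\x,s\K_i(\N,R)|\y)-\Psi_+(\x,s\N)\le\Psi_+(r,s2^{-2R}\nu|\y)-\Psi_+(r,s\nu).
\end{equation}

Next, $\Psi_-(\x,\N)=\Psi_+(\x,\N)+\frac12\log\det(2\pi e\N)-h(\x)$. By \eqref{eq:inverse}, replacing $\Psi_+$ by $\Psi_-$ adds $I(\x;\y)-\E R$ to the left side of \eqref{eq:onescale} and $I(r;\y)-\E R$ to the right side. Under the extra hypotheses, \eqref{eq:onescale} thus holds for $\Psi_-$ too. In either case, move the subtracted terms across and integrate against $s^{\theta-1}$.
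\end{IEEEproof}

\subsection{Sufficiency Results}

\begin{theorem}[Comparison With a Kalman Filter]\label{thm:comparison}
Fix $\epsilon,\eta\in(0,1]$ and $\bar R<\infty$. There are $C$ and $\theta\in(0,1/8]$, depending only on $(n,p,\epsilon,\eta,\bar R)$, such that the following holds for every observation law and every causal controller. Let $R_{t,i}\in[0,\bar R]$ and $\N_{t,i}\succ\mathbf 0$ be deterministic, with
\begin{equation}\label{eq:super}
\N_{0,0}\succeq\Cov(\x_0),\qquad
\N_{t,i}=\K_i(\N_{t,i-1},R_{t,i}),\qquad
\N_{t+1,0}\succeq2^\eta(\A\N_{t,p}\A^T+\W).
\end{equation}
\begin{itemize}
\item[(a)] Suppose that, for every $t$ and $i$,
\begin{equation}\label{eq:either}
J_{t,i}(\epsilon)\ge R_{t,i}\qquad\text{or}\qquad\sigma_{t,i}^2\le\bc_i^T\N_{t,i-1}\bc_i .
\end{equation}
Then $\Sg_t\preceq C\N_t$ for all $t$.
\item[(b)] Suppose instead that \eqref{eq:either} holds almost surely for $\hat J_{t,i}$ and $\hat\sigma_{t,i}$. Then $\E[(\Tr\N_t^{-1}\Pm_t)^\theta]\le C$ for all $t$.
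\end{itemize}
\end{theorem}

By \eqref{eq:Jbound}, the choice $R_{t,i}=J_{t,i}(\epsilon)$ is always allowed. With this choice, part (a) places no condition on the sensor.

\begin{IEEEproof}
Set
\begin{equation*}
\delta:=\frac{\eta}{4p},\qquad
\theta:=\frac{\delta\epsilon^2}{3\cdot2^{2\bar R}},\qquad
R'_{t,i}:=\max\{R_{t,i}-\delta,0\},\qquad
\M_{t,i}:=2^{2\delta i}\N_{t,i}.
\end{equation*}
By \eqref{eq:rateshift} and \eqref{eq:super},
\begin{equation}\label{eq:M}
\M_{t,i}\succeq\K_i(\M_{t,i-1},R'_{t,i}),\qquad
\M_{t+1,0}\succeq2^{\eta/2}(\A\M_{t,p}\A^T+\W).
\end{equation}
Let $v_{t,i}:=\V(\x_t,\M_{t,i}|\F_{t,i})$. We first prove (a).

\emph{Step 1: Measurement update.}
Fix $(t,i)$ and omit these indices where possible. Write $\F=\F_{t,i-1}$ and $\nu=\bc_i^T\M_{t,i-1}\bc_i$, and define
\begin{equation*}
f(s):=I(r;r+\sqrt s\,g|\F),\qquad
f_+(s):=I(r;r+\sqrt s\,g|\F,\y),\qquad
G(s):=f_+(2^{-2R'}s)-f(s).
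\end{equation*}
Apply Lemma~\ref{lem:reduction} for each history and average. With Lemma~\ref{lem:basic}(c) and \eqref{eq:M}, this gives
\begin{equation}\label{eq:drift}
v_{t,i}\le v_{t,i-1}+\nu^{-\theta}\int_0^\infty s^{\theta-1}G(s)\,ds .
\end{equation}
We have $f(s)-f_+(s)=I(r+\sqrt s\,g;\y|\F)$, which is nonnegative and nonincreasing in $s$. Adding independent noise increases entropy, so $f_+(2^{-2R'}s)\le f_+(s)+R'$. Also $f_+(s)\le f(s)\le\frac12\log(1+\sigma^2/s)$. Hence
\begin{equation}\label{eq:Gbounds}
G(s)\le R'-I(r+\sqrt s\,g;\y|\F),\qquad
G(s)\le\tfrac12\log\big(1+2^{2\bar R}\sigma^2/s\big)\le2^{2\bar R}\sigma^2/s .
\end{equation}
Put $q_{t,i}:=\sigma^2/\nu$ if $R'>0$, and $q_{t,i}:=0$ if $R'=0$. We claim that
\begin{equation}\label{eq:dissipation}
v_{t,i}+q_{t,i}^\theta\le v_{t,i-1}+C .
\end{equation}
If $R'=0$, then $G\le0$. If $R'>0$ and $q\le1$, the last term of \eqref{eq:drift} is at most $2^{2\bar R\theta}\kappa_\theta$ by the logarithmic bound in \eqref{eq:Gbounds}. So \eqref{eq:dissipation} holds in these two cases.

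In the remaining case $\sigma^2>\nu\ge\bc_i^T\N_{t,i-1}\bc_i$, and \eqref{eq:either} gives $J(\epsilon)\ge R=R'+\delta$. The first bound in \eqref{eq:Gbounds} then yields $G(s)\le-\delta$ for $s\le\epsilon^2\sigma^2$. Using the last bound for larger $s$, we obtain
\begin{equation*}
\nu^{-\theta}\int_0^\infty s^{\theta-1}G(s)\,ds
\le(\epsilon^2q)^\theta\Big(-\frac\delta\theta+\frac{2^{2\bar R}}{\epsilon^2(1-\theta)}\Big)
\le-(\epsilon^2q)^\theta\,\frac{2^{2\bar R}}{\epsilon^2}\le-q^\theta .
\end{equation*}
This proves \eqref{eq:dissipation}.

\emph{Step 2: Time update.}
The input $\bu_t$ is known given $\F_{t,p}$, and $\w_t$ is independent of $(\x_t,\y^t)$. Lemma~\ref{lem:basic} and \eqref{eq:M} give
\begin{equation*}
v_{0,0}\le n\kappa_\theta,\qquad
v_{t+1,0}\le2^{-\eta\theta/2}(v_{t,p}+n\kappa_\theta).
\end{equation*}
Together with \eqref{eq:dissipation}, this shows that $v_{t,i}\le C$ for all $t$ and $i$. Since $v_{t,i}\ge0$, a second use of \eqref{eq:dissipation} gives $q_{t,i}\le C$.

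\emph{Step 3: From the outputs to the state.}
Let $a_{t,i}:=\Tr(\M_{t,i}^{-1}\Sg_{t,i})$, so that $a_{0,0}\le n$. From \eqref{eq:inverse}, \eqref{eq:M}, and $\Sg_{t,i}\preceq\Sg_{t,i-1}$,
\begin{equation}\label{eq:a1}
a_{t,i}\le a_{t,i-1}+2^{2\bar R}q_{t,i}.
\end{equation}
The second inequality in \eqref{eq:M} implies $\A^T\M_{t+1,0}^{-1}\A\preceq2^{-\eta/2}\M_{t,p}^{-1}$ and $\Tr(\M_{t+1,0}^{-1}\W)\le2^{-\eta/2}n$. As $\Sg_{t+1,0}=\A\Sg_{t,p}\A^T+\W$, we get
\begin{equation}\label{eq:a2}
a_{t+1,0}\le2^{-\eta/2}(a_{t,p}+n).
\end{equation}
Thus $a_{t,p}\le C$, and $\Sg_t\preceq a_{t,p}\M_t\preceq C\N_t$. This proves (a).

For (b), carry out Step 1 for each realized history, with $\hat J$ and $\hat\sigma$, and then average. Now $q_{t,i}$ is random, and \eqref{eq:dissipation} holds with $\E q_{t,i}^\theta$. Step 2 gives $\E q_{t,i}^\theta\le C$. Define $a_{t,i}$ with $\Pm_{t,i}$ in place of $\Sg_{t,i}$. Then \eqref{eq:a2} holds pathwise, and \eqref{eq:a1} holds with $\E[a_{t,i}|\F_{t,i-1}]$ on the left. The function $a\mapsto a^\theta$ is concave and subadditive, so
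\begin{equation*}
\E a_{t,i}^\theta\le\E a_{t,i-1}^\theta+C,\qquad
\E a_{t+1,0}^\theta\le2^{-\eta\theta/2}(\E a_{t,p}^\theta+n^\theta).
\end{equation*}
Hence $\E a_{t,p}^\theta\le C$, which gives (b).
\end{IEEEproof}

In the next theorem, information is required only while the prediction error exceeds a floor $b_t$. This accommodates sensors of finite precision.

\begin{theorem}[Sufficiency for Estimation]\label{thm:estimation}
Let $R_1,\dots,R_p$ have margin $\gamma>0$. Let $\epsilon\in(0,1]$, and let $b_t\ge0$ be deterministic. Suppose that, for all $t$ and $i$,
\begin{equation}\label{eq:condition}
J_{t,i}(\epsilon)\ge R_i\qquad\text{whenever}\qquad\sigma_{t,i}^2>b_t .
\end{equation}
Then, for every $\lambda\in(2^{-2\gamma},1)$,
\begin{equation}\label{eq:Lambda}
\E\|\e_t\|^2\le C\Lambda_t,\qquad
\Lambda_t:=\lambda^t\Tr\Cov(\x_0)+\sum_{k=0}^t\lambda^{t-k}(b_k+\Tr\W).
\end{equation}
If instead \eqref{eq:condition} holds almost surely for $\hat J_{t,i}$ and $\hat\sigma_{t,i}$, then $\E[(\Tr\Pm_t)^\theta]\le C\Lambda_t^\theta$ for some $\theta>0$. The constants depend only on $\A$, the $\bc_i$, the $R_i$, $\epsilon$, and $\lambda$.
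\end{theorem}

\begin{IEEEproof}
Choose $\lambda_0\in(2^{-2\gamma},\lambda)$ and $\eta\in(0,1]$ with $2^\eta\lambda_0<\lambda$. Take the matrices $\Q_i$ of Lemma~\ref{lem:contraction} for $\lambda_0$. By homogeneity we may scale them so that
\begin{equation*}
\Q_0\succeq\Id,\qquad(\lambda-2^\eta\lambda_0)\Q_0\succeq2\Id,\qquad\bc_i^T\Q_{i-1}\bc_i\ge1\quad\text{for all }i .
\end{equation*}
Put $\N_{t,i}:=\Lambda_t\Q_i$ and $R_{t,i}:=R_i$. Then $\N_{0,0}\succeq\Cov(\x_0)$. Since $\Lambda_{t+1}\ge\lambda\Lambda_t$ and $\Lambda_t\ge\Tr\W$,
\begin{equation*}
\N_{t+1,0}\succeq\lambda\Lambda_t\Q_0\succeq2^\eta\A\N_{t,p}\A^T+2\Lambda_t\Id\succeq2^\eta(\A\N_{t,p}\A^T+\W).
\end{equation*}
Also $\bc_i^T\N_{t,i-1}\bc_i\ge\Lambda_t\ge b_t$, so \eqref{eq:condition} implies \eqref{eq:either}. Both claims follow from Theorem~\ref{thm:comparison}.
\end{IEEEproof}

Finitely many steps can be exempted from \eqref{eq:condition} by taking $b_t$ large there. For $p=1$, detectability and $\liminf_tJ_{t,1}(\epsilon)>\Rexp$ therefore give a bounded mean-square error, which decays exponentially if $\W=\mathbf 0$.

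\begin{theorem}[Sufficiency for Stabilization]\label{thm:control}
Let $\A+\B\mathbf K$ have spectral radius $\varrho<1$. Suppose that $\gamma>0$ and that \eqref{eq:condition} holds in the loop closed by $\bu_t=\mathbf K\hat\x_t$. Then, for every $\lambda\in(\max\{2^{-2\gamma},\varrho^2\},1)$,
\begin{equation*}
\E\|\x_t\|^2\le C\Big(\lambda^t\E\|\x_0\|^2+\sum_{k=0}^t\lambda^{t-k}(b_k+\Tr\W)\Big),
\end{equation*}
where $C$ depends on neither the initial law nor the observation law.
\end{theorem}

\begin{IEEEproof}
With $\mathbf G=\A+\B\mathbf K$, we have
\begin{equation*}
\x_t=\mathbf G^t\x_0+\sum_{k<t}\mathbf G^{t-1-k}(\w_k-\B\mathbf K\e_k).
\end{equation*}
Choose $\lambda_1\in(\varrho^2,\lambda)$, so that $\|\mathbf G^k\|^2\le C\lambda_1^k$. Theorem~\ref{thm:estimation} gives $\E\|\w_k-\B\mathbf K\e_k\|^2\le C\Lambda_k\le C\lambda^{k-t}\Lambda_t$. Apply Minkowski's inequality and sum the geometric series with ratio $(\lambda_1/\lambda)^{1/2}$.
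\end{IEEEproof}

\begin{remark}
For $\W=\mathbf 0$ and $b_t=0$, the bound is $C\lambda^t\E\|\x_0\|^2$, uniformly over the initial laws for which \eqref{eq:condition} holds. It thus gives mean-square Lyapunov stability as well as attractivity. In \cite{li}, stability requires a separate overshoot hypothesis.
\end{remark}

\subsection{Zero Unresolved Information Rate}
We now return to the ordinary increments $I_{t,i}$, which we assume to be finite from here on.

\begin{definition}[Unresolved Information Rate]
Let $U_t(\epsilon):=\sum_{k\le t}\sum_i(I_{k,i}-J_{k,i}(\epsilon))$, and define
\begin{equation*}
\RUN:=\inf_{0<\epsilon\le1}\ \limsup_{t\to\infty}\frac{U_t(\epsilon)}{t+1}.
\end{equation*}
\end{definition}

\begin{theorem}[Two-Sided Comparison in Mean Square]\label{thm:twosided}
Let $\W=\mathbf 0$, let $\A$ be invertible, and let $\N_t$ solve \eqref{eq:riccati} driven by $(I_{t,i})$. For every observation law and every causal controller,
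\begin{equation*}
\limsup_{t\to\infty}\frac1{2t}\max_j\big|\log\lambda_j(\N_t^{-1}\Sg_t)\big|\le\RUN,
\qquad\text{and}\qquad\RNG\le\RUN .
\end{equation*}
If $\RUN=0$, then $\E\|\e_t\|^2$ decays exponentially if and only if $\|\N_t\|$ does, and the exponents agree.
\end{theorem}

\begin{IEEEproof}
Fix $\epsilon$, and let $\N^J_{t,i}$ solve \eqref{eq:riccati} driven by $(J_{t,i}(\epsilon))$. Monotonicity, homogeneity, and \eqref{eq:rateshift} give
\begin{equation}\label{eq:sandwich}
\N_t\preceq\N_t^J\preceq2^{2U_t}\N_t .
\end{equation}
For each $\eta\in(0,1]$, Theorem~\ref{thm:comparison}(a) applies to $2^{\eta t}\N^J_{t,i}$. Since $\eta$ is arbitrary, $\Sg_t\preceq2^{o(t)}\N_t^J$.

The entropy balance of a noiseless plant and the determinant formula in \eqref{eq:inverse} give
\begin{equation}\label{eq:balance}
h(\x_t|\y^t)=h(\x_0)+t\log|\det\A|-I(\x^t\to\y^t)=\tfrac12\log\det\N_t^J-U_t+O(1).
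\end{equation}
The left side is at most $\frac12\log\det(2\pi e\Sg_t)$. So the eigenvalues of $(\N_t^J)^{-1}\Sg_t$ have product at least $2^{-2U_t-O(1)}$. Each is at most $2^{o(t)}$, and hence each is at least $2^{-2U_t-o(t)}$. With \eqref{eq:sandwich},
\begin{equation*}
2^{-2U_t-o(t)}\N_t\preceq\Sg_t\preceq2^{2U_t+o(t)}\N_t .
\end{equation*}

The expected divergence between the posterior and its moment-matched Gaussian equals $\frac12\E\log\det(2\pi e\Pm_t)-h(\x_t|\y^t)$. By Jensen's inequality and \eqref{eq:balance}, it is at most $U_t+o(t)$. Projection onto the unstable coordinates cannot increase it. Divide both estimates by $t$ and take the infimum over $\epsilon$.
\end{IEEEproof}

\begin{remark}
The proofs of Theorems~\ref{thm:comparison} and~\ref{thm:twosided} use only the state recursion and the independence of $\w_t$ from the past. They therefore apply also to the unstable subsystem, which is the setting of \cite{li}. There \eqref{eq:balance} yields
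\begin{equation*}
\tfrac12\log\det\Sg_t\le t\Rexp-I(\x^t\to\y^t)+U_t+o(t).
\end{equation*}
A bound on the condition number of $\Pm_t$ passes to its mean $\Sg_t$. Hence the first condition of \eqref{eq:regularity} alone, together with $\mathcal I>\Rexp+\RUN$, gives exponential mean-square convergence. For $\RUN=0$ this contains \cite[Thm.~3]{li}. We do not claim to recover that theorem when $\RUN>\RNG$.
\end{remark}

\begin{proposition}[Lipschitz Sensors]\label{prop:lipschitz}
Let $y_{t,i}=\varphi_{t,i}(r_{t,i})+v_{t,i}$ with independent standard Gaussian noise. Let $\varphi_{t,i}$, which may depend on earlier observations, be Lipschitz with a deterministic constant $\ell_{t,i}$. Then
\begin{equation*}
I_{t,i}-J_{t,i}(\epsilon)\le\tfrac12\log(1+\epsilon^2\ell_{t,i}^2\sigma_{t,i}^2).
\end{equation*}
If the signal-to-noise ratios $\ell_{t,i}^2\sigma_{t,i}^2$ are bounded, then $\RUN=0$, and the mean-square conclusions of Theorems~\ref{thm:estimation} and~\ref{thm:control} hold with $I_{t,i}$ in place of $J_{t,i}(\epsilon)$ in \eqref{eq:condition}. The constants then depend on the bound for these ratios.
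\end{proposition}

\begin{IEEEproof}
Omit the indices and put $\tilde r=r+\epsilon\sigma g$. Then
\begin{equation*}
I-J(\epsilon)=I(r;y|\tilde r,\F)=h(y|\tilde r,\F)-h(v)\le h(y-\varphi(\tilde r))-h(v).
\end{equation*}
The variable $y-\varphi(\tilde r)$ has second moment at most $1+\epsilon^2\ell^2\sigma^2$, which proves the inequality. With bounded ratios, the loss tends to zero uniformly as $\epsilon\to0$. The last claim follows because $\gamma$ is continuous in the rates.
\end{IEEEproof}

The ratios are bounded, for instance, when the gain is normalized by the prediction error, as under a signal-to-noise constraint. The functions $\varphi_{t,i}$ may saturate or oscillate, and the posterior may be multimodal.

\begin{remark}[Sharpness]
Fix any rates $R_i$, with margin $\gamma$, and any $a>0$. Take a linear Gaussian model with gains chosen so that $I_{t,i}=R_i+a$. By Proposition~\ref{prop:lipschitz}, \eqref{eq:condition} holds with $b_t=0$ for small $\epsilon$. Theorem~\ref{thm:necessity} gives $\E\|\e_t\|^2\ge C^{-1}2^{-2(\gamma+pa)t}$. So no theorem valid for all $\epsilon$ can allow $\gamma<0$, or allow $\lambda<2^{-2\gamma}$ in \eqref{eq:Lambda}.
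\end{remark}

\subsection{Log-Concave Models}\label{sec:logconcave}
For log-concave models we need neither a blur nor a bound on the signal-to-noise ratio. Define the \emph{realized increment}
\begin{equation*}
\jmath_{t,i}:=D\big(\operatorname{law}(r_{t,i}|\F_{t,i})\,\big\|\,\operatorname{law}(r_{t,i}|\F_{t,i-1})\big)\ge0 .
\end{equation*}
Its mean is $I(r_{t,i};\y_{t,i}|\F_{t,i-1})$, which equals $I_{t,i}$ under Assumption~\ref{as:scalar}.

\begin{assumption}[Log-Concavity]\label{as:lc}
The matrix $\A$ is invertible, $\x_0$ has a log-concave density, and $\w_t$ has a log-concave law, possibly degenerate. Given any history, $\y_{t,i}$ has a likelihood that is log-concave as a function of $\x_t$.
\end{assumption}

Products, linear images, and convolutions preserve log-concavity \cite{prekopa}. Under Assumption~\ref{as:lc}, the state therefore has a log-concave density given each $\F_{t,i}$.

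\begin{lemma}\label{lem:lc}
Let $r$ have a log-concave density $\rho$ on $\mathbb R$, with variance $\sigma^2$ and entropy power $\mathsf E:=2^{2h(\rho)}/(2\pi e)$. Let $0<|\theta|\le1/8$. The following statements hold with an absolute constant $C$.
\begin{itemize}
\item[(a)] We have $\mathsf E\le\sigma^2\le2\pi e\,\mathsf E$. For $u>0$,
\begin{equation*}
\Delta_\rho(u):=h(r+\sqrt{u\mathsf E}\,g)-h(r)-\tfrac12\log(1+u)\in\big[0,\ C\min\{u^{1/4},u^{-1}\}\big].
\end{equation*}
\item[(b)] For $\nu>0$, we have $\kappa_\theta(\mathsf E/\nu)^\theta\le\V(r,\nu)\le(1+C\theta^2)\kappa_\theta(\mathsf E/\nu)^\theta$.
\item[(c)] The centered variable $\zeta:=-\log\rho(r)-h(\rho)$ satisfies $\zeta\ge-2$ and $\E2^{2\theta\zeta}\le1+C\theta^2$.
\end{itemize}
Moreover, every log-concave random vector $\w$ satisfies $\V(\w,\Cov\w)\le C_\w\kappa_\theta$, with $C_\w$ independent of $\theta$.
\end{lemma}
\begin{IEEEproof}
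See Appendix~\ref{app:lc}.
\end{IEEEproof}

We use one identity twice. Let $\rho$ be the prior density of $r$, let $\rho_\y$ be its posterior density, and let $\jmath=D(\rho_\y\|\rho)$. Then
\begin{equation}\label{eq:surprise}
h(\rho)-h(\rho_\y)=\jmath-\bar\zeta,\qquad\bar\zeta:=\E[\zeta|\y].
\end{equation}

\begin{theorem}[Two-Sided Comparison for Log-Concave Models]\label{thm:logconcave}
Let Assumptions~\ref{as:scalar} and~\ref{as:lc} hold, and let $\N_t$ solve \eqref{eq:riccati} driven by $(\jmath_{t,i})$. For every causal controller, almost surely,
\begin{equation*}
\max_j\big|\ln\lambda_j(\N_t^{-1}\Pm_t)\big|=O\big(\sqrt{t\ln t}\big).
\end{equation*}
In particular, outside a null set, $\|\Pm_t\|$ decays exponentially if and only if $\|\N_t\|$ does.
\end{theorem}

\begin{IEEEproof}
Fix $\theta$ of either sign with $0<|\theta|\le1/8$. Condition on a history in $\F_{t,i-1}$, and omit the indices. Let $\mathsf E$ and $\mathsf E_\y$ be the prior and posterior entropy powers of $r$. By \eqref{eq:surprise}, $2^{2\jmath}\mathsf E_\y=2^{2\bar\zeta}\mathsf E$. Parts (b) and (c) of Lemma~\ref{lem:lc} and Jensen's inequality give
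\begin{equation*}
\V(r,2^{-2\jmath}\nu|\y)\le(1+C\theta^2)\kappa_\theta(\mathsf E/\nu)^\theta\,\E2^{2\theta\bar\zeta}\le(1+C\theta^2)\V(r,\nu).
\end{equation*}
Assumption~\ref{as:scalar} gives $I(\x;\y)=I(r;\y)<\infty$, so Lemma~\ref{lem:reduction} applies for both signs of $\theta$, with $R=\jmath$. The term $\V(r,\nu)$ is finite, and it is at most $\V(\x,\N)$ by Lemma~\ref{lem:basic}(b). Averaging over histories, we find that $v_{t,i}:=\V(\x_t,\N_{t,i}|\F_{t,i})$ satisfies
\begin{equation*}
v_{t,i}\le(1+C\theta^2)v_{t,i-1}.
\end{equation*}
Lemma~\ref{lem:basic}(b) and the last part of Lemma~\ref{lem:lc} give $v_{t+1,0}\le v_{t,p}+C\kappa_\theta$ and $v_{0,0}\le C\kappa_\theta$. Hence, for $t\ge1$,
\begin{equation*}
v_{t,p}\le C\kappa_\theta\,t\,e^{C\theta^2t},
\end{equation*}
with $C$ independent of $\theta$.

For each history and each $\ba\ne\mathbf 0$, apply Lemma~\ref{lem:basic}(b) with $\mathbf L=\ba^T$, followed by parts (a) and (b) of Lemma~\ref{lem:lc}. Since $(2\pi e)^{1/8}<2$, the potential of the posterior is at least $\frac12\kappa_\theta(\ba^T\Pm_t\ba/\ba^T\N_t\ba)^\theta$. Maximizing over $\ba$ and averaging, we get
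\begin{equation*}
\E\Big[\max_j\lambda_j(\N_t^{-1}\Pm_t)^\theta\Big]\le Ct\,e^{C\theta^2t}.
\end{equation*}
For large $t$, take $\theta=\pm\sqrt{(\ln t)/t}$. Markov's inequality gives
\begin{equation*}
\mathbb P\Big(\max_j|\ln\lambda_j(\N_t^{-1}\Pm_t)|>K\sqrt{t\ln t}\Big)\le2Ct^{1+C-K}.
\end{equation*}
This is summable for large $K$, and the Borel--Cantelli lemma finishes the proof.
\end{IEEEproof}

\begin{remark}
If $\|\N_t\|$ decays exponentially almost surely and $\Tr\Pm_t$ is uniformly integrable, then $\E\|\e_t\|^2\to0$. For a noiseless plant in this class whose modes are all unstable, the hypotheses of \cite[Thm.~3]{li} imply this criterion. Indeed, the proof there shows that $\E\log\det\Pm_t\le-at$ for some $a>0$ and all large $t$. By \eqref{eq:regularity}, Chebyshev's inequality, and the Borel--Cantelli lemma, $\|\Pm_t\|$ decays exponentially almost surely, and hence so does $\|\N_t\|$. The implication is strict. Two decoupled Gaussian modes that converge at different exponential rates satisfy our criterion and violate \eqref{eq:regularity}.
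\end{remark}

The final result needs only a lower bound on the conditional mean of the truncated increments. It does not use Assumption~\ref{as:scalar}.

\begin{corollary}[Sufficiency Under Log-Concavity]\label{cor:lc}
Suppose that $r_{t,i}$ has a log-concave density given $\F_{t,i-1}$ and given $\F_{t,i}$. Let $R_1,\dots,R_p$ have margin $\gamma>0$. Suppose that, for some $L<\infty$ and all $t$ and $i$, almost surely,
\begin{equation*}
\E[\min\{\jmath_{t,i},L\}\,|\,\F_{t,i-1}]\ge R_i\qquad\text{whenever}\qquad\hat\sigma_{t,i}^2>b_t .
\end{equation*}
Then for each $\lambda\in(2^{-2\gamma},1)$ there is $\theta>0$ with $\E[(\Tr\Pm_t)^\theta]\le C\Lambda_t^\theta$. If also $\W=\mathbf 0$, $b_t\to0$, and $\Tr\Pm_t$ is uniformly integrable, then $\E\|\e_t\|^2\to0$.
\end{corollary}

\begin{IEEEproof}
Condition on a history. Put $d:=h(\rho)-h(\rho_\y)$, $\epsilon_1:=\epsilon\hat\sigma/\sqrt{\mathsf E}\le5\epsilon$, and $u:=\epsilon^2\hat\sigma^2/\mathsf E_\y=\epsilon_1^22^{2d}$. Since $h(r+\epsilon\hat\sigma g)\ge h(\rho)$,
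\begin{equation*}
\hat J(\epsilon)\ge\E\big[d-\tfrac12\log(1+u)-\Delta_{\rho_\y}(u)\big].
\end{equation*}
If $u\le\epsilon_1$, the integrand is at least $d-C\epsilon^{1/4}$ by Lemma~\ref{lem:lc}(a). Otherwise it equals $-\frac12\log(\epsilon_1^2+\epsilon_1^2/u)-\Delta_{\rho_\y}(u)$, which is at least $-\frac12\log(\epsilon_1^2+\epsilon_1)-C$. This exceeds $L+2$ once $\epsilon$ is small in terms of $L$.

By \eqref{eq:surprise} and $\bar\zeta\ge-2$, we have $\min\{d,L+2\}\ge\min\{\jmath,L\}-\bar\zeta$. As $\E\bar\zeta=0$,
\begin{equation*}
\hat J(\epsilon)\ge\E\min\{\jmath,L\}-C\epsilon^{1/4}.
\end{equation*}
Apply the pathwise part of Theorem~\ref{thm:estimation} to the rates $\max\{R_i-C\epsilon^{1/4},0\}$, with $\epsilon$ so small that $\lambda$ remains admissible. Under the extra hypotheses $\Lambda_t\to0$. Then $\Tr\Pm_t\to0$ in probability, and hence in mean.
\end{IEEEproof}

\begin{remark}
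If the posterior log-density has Hessian at most $-a\Id$ for some $a>0$, then $\Pm_t\preceq a^{-1}\Id$ by the Brascamp--Lieb inequality \cite{brascamp}, so uniform integrability is automatic. This is the property that \cite[Lemma~2]{li} derives, after a finite time, from curvature conditions. In general some such condition is needed. If the observation of a scalar plant with pole $\alpha$ is erased independently with probability $\pi>\alpha^{-2}$, the mean-square error diverges however informative the other steps are.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have bounded the error covariance of an arbitrary sensor by a Riccati recursion driven by its resolved information. A stepwise condition on this information replaces posterior covariance regularity, tolerates process noise, and gives an exponent that is sharp at fine resolution. For noiseless invertible plants with zero unresolved rate, and for log-concave models with scalar sensing, ordinary directed information increments determine the covariance to exponential order. Two problems remain open here. One is the boundary case $\gamma=0$. The other is to evaluate the increments from the observation law alone, since they also depend on the posterior and on the controller.

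\appendices
\section{Proof of Lemma~\ref{lem:contraction}}\label{app:contraction}
\begin{IEEEproof}
We use the perturbation argument of nonlinear Perron--Frobenius theory \cite{lemmens}. Let $\mathcal T(\Q_0):=\A\Q_p\A^T$. This map is monotone on positive semidefinite matrices and continuous on positive definite ones. It is also continuous along decreasing sequences, because such a limit commutes with the minimum in \eqref{eq:variational}.

For $\tau>0$, consider the map
\begin{equation*}
\Q\mapsto\frac{\mathcal T(\Q)+\tau\Id}{\Tr(\mathcal T(\Q)+\tau\Id)} .
\end{equation*}
Since $\Tr\mathcal T(\Q)\le\|\A\|^2\Tr\Q$, it maps the nonempty compact convex set $\{\Q:\Tr\Q=1,\ \Q\succeq\tau(\|\A\|^2+n\tau)^{-1}\Id\}$ continuously into itself. Brouwer's theorem gives $\Q^\tau\succ\mathbf 0$ of unit trace with $\mathcal T(\Q^\tau)+\tau\Id=\lambda_\tau\Q^\tau$. It suffices to show that $\lambda_\tau\le\lambda$ for some $\tau$.

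Suppose not, and let $\Q^\tau\to\Q$ along a sequence $\tau\to0$. For each $a>0$ we eventually have $\Q^\tau\preceq\Q+a\Id$, so $\mathcal T(\Q+a\Id)\succeq\lambda\Q$. Letting $a\downarrow0$ gives $\mathcal T(\Q)\succeq\lambda\Q$.

Let $S\ne\{0\}$ be the range of $\Q$. Each $\K_i$ preserves the range, by \eqref{eq:rateshift} with $R=0$. Thus $\mathcal T(\Q)$ has range $\A S$, and $S\subseteq\A S$. Comparing dimensions gives $S\in\mathfrak S$. On $S$, the map $\K_i$ multiplies the determinant by $2^{-2R_i}$ if $i\in\mathcal O(S)$, and it leaves the matrix unchanged otherwise. Taking determinants on $S$, we obtain
\begin{equation*}
\lambda^{\dim S}\le2^{2\Rexp(S)-2\sum_{i\in\mathcal O(S)}R_i}\le2^{-2\gamma\dim S},
\end{equation*}
which contradicts $\lambda>2^{-2\gamma}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:lc}}\label{app:lc}
\begin{IEEEproof}
Take the upper semicontinuous version of $\rho$, with maximum $M$ attained at $m$. A log-concave density of unit variance is bounded by one \cite[Lemma~5.5]{lovasz}, so $M\sigma\le1$.

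\emph{Part (a).} The bounds $-\log M\le h(\rho)\le\frac12\log(2\pi e\sigma^2)$ give the first claim. The entropy power inequality gives $\Delta_\rho\ge0$. The maximum entropy bound gives
\begin{equation*}
\Delta_\rho(u)\le\tfrac12\log\frac{\sigma^2/\mathsf E+u}{1+u}\le\frac Cu .
\end{equation*}
For small $u$, fix $a>0$ and define $\bar\rho(x):=\sup_z\rho(x-z)e^{-|z|/a}$. For $0<v<M$, the set $\{\bar\rho>v\}$ lies within distance $a\ln(M/v)$ of the interval $\{\rho>v\}$. Integrating over $v$ gives $\int\bar\rho\le1+2aM$. Since $\rho(x-z)\le e^{|z|/a}\bar\rho(x)$, any $z$ independent of $r$ satisfies
\begin{equation*}
I(z;r+z)\le\E\,D\Big(\rho(\cdot-z)\,\Big\|\,\bar\rho\Big/\!\int\bar\rho\Big)\le\Big(2aM+\frac{\E|z|}{a}\Big)\log e .
\end{equation*}
Taking $z=\sqrt s\,g$ and optimizing over $a$, we get
\begin{equation}\label{eq:smallblur}
h(r+\sqrt s\,g)-h(r)=I(g;r+\sqrt s\,g)\le C\sqrt M\,s^{1/4}.
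\end{equation}
With $s=u\mathsf E$ and $M\sqrt{\mathsf E}\le1$, this gives $\Delta_\rho(u)\le Cu^{1/4}$.

\emph{Part (b).} We have $\Psi_\pm(r,u\mathsf E)=\frac12\log(1+u^{\mp1})+\Delta_\rho(u)$. A change of variables gives, for either sign of $\theta$,
\begin{equation*}
\V(r,\nu)=(\mathsf E/\nu)^\theta\Big(\kappa_\theta+\int_0^\infty u^{\theta-1}\Delta_\rho(u)\,du\Big).
\end{equation*}
By (a), the integral lies in $[0,C]$ for $|\theta|\le1/8$. Now use $\kappa_\theta\ge1/(2\theta^2)$.

\emph{Part (c).} This is a form of the concentration of information content due to Bobkov and Madiman \cite{bobkov}, and it has a short proof. Log-concavity gives $\rho((x+m)/2)\ge\sqrt{M\rho(x)}$. Integrating in $x$ shows that $Z:=\ln(M/\rho(r))\ge0$ satisfies $\E e^{Z/2}\le2$. Hence $\E Z\le2\ln2$. Since $\zeta\ln2=Z-\E Z$, we get $\zeta\ge-2$. The moment bound follows by applying $e^x\le1+x+\frac12x^2e^{|x|}$ to $x=2\theta(Z-\E Z)$, where $|2\theta|\le1/4$.

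\emph{The last claim.} For $\theta>0$, use Lemma~\ref{lem:basic}(c). For $\theta<0$, a constant vector has zero potential. Otherwise, restrict to the affine hull of the support and normalize, so that $\w\in\mathbb R^d$ has identity covariance and a log-concave density $\omega$. For $s\ge1$, the maximum entropy bound gives $\Psi_-(\w,s\Id)\le C_\w\log(1+s)$.

For $s\le1$, let $M_j$ be the maximum of the conditional density of $w_j$ given the other coordinates $\w_{-j}$. This conditional density is log-concave. The chain rule, the independence of the coordinates $g_j$ of $\g_\Id$, and \eqref{eq:smallblur} give
\begin{equation*}
\Psi_-(\w,s\Id)\le\sum_{j=1}^dI(g_j;w_j+\sqrt s\,g_j\,|\,\w_{-j})\le Cs^{1/4}\sum_{j=1}^d\sqrt{\E M_j}.
\end{equation*}
Here $\E M_j=\int\sup_{w_j}\omega\,d\w_{-j}$ is finite, because a log-concave density decays exponentially. Integrating the two bounds against $s^{\theta-1}$ gives $\V(\w,\Id)\le C_\w(1+\kappa_\theta)\le2C_\w\kappa_\theta$.
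\end{IEEEproof}

\end{document}
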